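\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\def\prox{\operatorname{prox}}
\def\R{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A short convergence proof for delay-adaptive step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous gradient methods can be tuned without a bound on the delays. Wu, Magn\'usson, Feyzmahdavian and Johansson showed that it suffices to limit the sum of the step-sizes taken during each delay. Their proof sets up a recursion for each problem class and checks it against a general sequence theorem. We give a shorter, self-contained proof. When time is measured by accumulated step-size, the delays are bounded, and one explicit Lyapunov function satisfies one descent inequality. The non-convex, convex and Polyak--\L{}ojasiewicz guarantees for the proximal incremental aggregated gradient method each follow from it in a few lines. The same function handles asynchronous block-coordinate descent. All four guarantees hold on the full range of step-sizes, with better constants.
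\end{abstract}

\section{Introduction}

We study asynchronous methods for the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}~P(x)=f(x)+R(x),
\end{equation}
in which the loss $f$ is smooth and need not be convex, and $R:\R^d\to\R\cup\{+\infty\}$ is closed and convex.

Such methods use gradients evaluated at old iterates, and their step-sizes are traditionally tuned to the largest delay. Wu, Magn\'usson, Feyzmahdavian and Johansson \cite{Wu22} proposed a step-size principle that involves only the observed delays. Their main convergence theorem \cite[Theorem~2]{Wu22} gives three guarantees for the proximal incremental aggregated gradient method (PIAG). A companion result \cite[Theorem~3]{Wu22} treats asynchronous block-coordinate descent (Async-BCD). This paper gives a simpler proof of both.

\subsection{Algorithms and related work}

\textbf{PIAG}: For bounded delays, PIAG is analyzed through sequence lemmas in \cite{Aytekin16,FJ23}. The proof in \cite{Wu22} extends this approach. It establishes a theorem on delayed recursions with time-varying coefficients, constructs three such recursions, and verifies a condition on the coefficients of each. The convex case requires growing weights. The Polyak--\L{}ojasiewicz (PL) case requires a second step-size parameter and a lower bound on products of contraction factors. The later paper \cite{Wu22b} quotes the result, and we know of no other proof of it. Lyapunov proofs for a constant step-size and bounded delays are given by Sun et al.\ \cite{Sun19} and, when $R=0$, by Zhu, Heath and Mitra \cite{Zhu26}. Their Lyapunov functions are defined in terms of the delay bound.

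\textbf{Async-BCD}: The closest antecedent of our argument is due to Sun, Hannah and Yin \cite[Section~2.1]{Sun17}. For a gradient flow with bounded delay, they add to the objective a linearly weighted integral of the recent squared speed. This is a Lyapunov--Krasovskii functional of a type that is standard in control \cite{Fridman14}. In their discrete versions, as in \cite{Sun19,Zhu26}, the weight of a past step depends on its age in iterations. We use the same functional, but measure age by accumulated step-size, which is the usual clock of stochastic approximation \cite{Borkar08}.

\subsection{Contributions}

The algorithms and the step-size principle are those of \cite{Wu22}. Our contribution lies in the analysis:
\begin{itemize}
\item We show that one Lyapunov function serves both algorithms and all problem classes. Its definition contains neither the delays nor any parameter to be tuned. The sequence theorem and the verifications of its hypothesis are no longer needed.
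\item We bound the error due to the delay and the error due to the current step together, by using the mean value theorem in place of the descent lemma. This gives a single descent inequality for PIAG, valid on the full range of step-sizes.
\item We improve the constant in each guarantee. In the PL case the exponent is more than doubled. For PIAG, the arithmetic mean of the smoothness constants may replace their quadratic mean.
\end{itemize}

\subsection*{Notation and Preliminaries}

Write $[m]=\{1,\dots,m\}$, $(a)_+=\max(a,0)$ and $\prox_R(x)=\arg\min_y\{R(y)+\frac12\|y-x\|^2\}$. Recall that $y=\prox_R(x)$ if and only if $x-y\in\partial R(y)$, and that both $\prox_R$ and $\mathrm{Id}-\prox_R$ are non-expansive. A function $f$ is $L$-smooth if its gradient is $L$-Lipschitz, in which case $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

Throughout, $P^\star=\min_xP(x)$ is finite and $x^\star$ is a minimizer. We take $P(x_0)<\infty$, as otherwise all bounds are trivial. The proximal PL condition \cite{Karimi16} with constant $\sigma>0$ requires that, for all $x\in\operatorname{dom}P$,
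\begin{equation}\label{eq:PL}
\sigma(P(x)-P^\star)\le-L\hat P(x),\qquad
\hat P(x)=\min_y\Big\{\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+R(y)-R(x)\Big\}.
\end{equation}

\section{Algorithms with delays}

In both methods, $\gamma_k\ge0$ is the step-size, and $\gamma_k=0$ means that the update is skipped: $x_{k+1}=x_k$.

\subsection{PIAG}

Here $f=\frac1n\sum_{i=1}^nf^{(i)}$. Given arbitrary delays $\tau_k^{(i)}\in\{0,\dots,k\}$, the method computes
\begin{equation}\label{eq:piag}
g_k=\frac1n\sum_{i=1}^n\nabla f^{(i)}\big(x_{k-\tau_k^{(i)}}\big),\qquad
x_{k+1}=\prox_{\gamma_kR}(x_k-\gamma_kg_k).
\end{equation}
We put $\tau_k=\max_i\tau_k^{(i)}$.

\subsection{Async-BCD}

Here $x=(x^{(1)},\dots,x^{(m)})$ and $R(x)=\sum_jR^{(j)}(x^{(j)})$, with each $R^{(j)}$ closed and convex. Iteration $k$ changes only one block $j=j_k$:
\begin{equation}\label{eq:bcd}
x_{k+1}^{(j)}=\prox_{\gamma_kR^{(j)}}\big(x_k^{(j)}-\gamma_k\nabla_jf(\hat x_k)\big),\qquad
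\hat x_k=x_k-\sum_{t\in J_k}(x_{t+1}-x_t).
\end{equation}
The delay is $\tau_k\in\{0,\dots,k\}$, and $J_k\subseteq\{k-\tau_k,\dots,k-1\}$ lists the earlier writes that the worker missed. Inconsistent reads are thus allowed.

\section{Delay-adaptive step-size}

The principle of \cite{Wu22} asks that, for a constant $\gamma'>0$,
\begin{equation}\label{eq:rule}
0\le\gamma_k\le\Big(\gamma'-\sum_{t=k-\tau_k}^{k-1}\gamma_t\Big)_+ .
\end{equation}
Regard $S_k=\sum_{t=0}^{k-1}\gamma_t$ as the time at which $x_k$ is reached. Then \eqref{eq:rule} says that
\begin{equation}\label{eq:clock}
S_{k+1}-S_{k-\tau_k}\le\gamma'\qquad\text{whenever }\gamma_k>0.
\end{equation}
On this clock, no information in use is older than $\gamma'$, however large $\tau_k$ may be.

\subsection{A Lyapunov function for delay-adaptive iterations}

Let $v_k=(x_k-x_{k+1})/\gamma_k$, with $v_k=0$ if $\gamma_k=0$, and define
\[
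V_k=P(x_k)-P^\star+H_k,\qquad
H_k=\frac1{2\gamma'}\sum_{t=0}^{k-1}(\gamma'-S_k+S_t)_+\,\gamma_t\|v_t\|^2 .
\]
Then $V_k\ge P(x_k)-P^\star\ge0$ and $V_0=P(x_0)-P^\star$. A skipped update leaves $V_k$ unchanged. We measure every error by the root-mean-square speed $\omega_k\ge0$ of the recent steps:
\[
\omega_k^2=\frac1{\gamma'}\sum_{t\in I_k}\gamma_t\|v_t\|^2,\qquad
I_k=\{0\le t\le k:~S_{k+1}-S_t\le\gamma'\}.
\]

\begin{lemma}\label{lem}
Suppose that \eqref{eq:rule} holds and $\gamma_k>0$. Then:
\begin{enumerate}[(a)]
\item The polygonal path through $x_{k-\tau_k},\dots,x_{k+1}$ has length at most $\gamma'\omega_k$.
\item $H_{k+1}\le\frac12(\gamma'-\gamma_k)\,\omega_k^2$.
\item If $u\in\R^d$ and $h\ge0$ satisfy $P(x_{k+1})-P(x_k)\le-\gamma_k\langle u,v_k\rangle$ and $\|u-v_k\|\le h\omega_k$, then
\[
V_k-V_{k+1}\ge\frac{\gamma_k}2\big(\|u\|^2+(1-h^2)\,\omega_k^2\big).
\]
\end{enumerate}
\end{lemma}
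\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\subsection{Convergence of PIAG under principle \eqref{eq:rule}}

\begin{theorem}\label{thm:piag}
Let each $f^{(i)}$ be $L_i$-smooth, and let $L\ge\frac1n\sum_iL_i$ be positive. Run \eqref{eq:piag} with step-sizes that obey \eqref{eq:rule}, where $\gamma'=h/L$ and $h\in(0,1)$.
\begin{enumerate}[(1)]
\item There are subgradients\footnote{Only those with $\gamma_{k-1}>0$ enter the sum. The others are arbitrary, and one may take $\xi_k=\xi_{k-1}$ after a skipped update.} $\xi_k\in\partial R(x_k)$ with
\[
\sum_{k=1}^\infty\gamma_{k-1}\|\nabla f(x_k)+\xi_k\|^2\le\frac{2(P(x_0)-P^\star)}{1-h^2}.
\]
\item When all $f^{(i)}$ are convex, every $a\ge\frac h{L(1-h)}$ satisfies
\[
P(x_k)-P^\star\le\frac{P(x_0)-P^\star+\frac1{2a}\|x_0-x^\star\|^2}{1+S_k/a}.
\]
\item Under the proximal PL condition \eqref{eq:PL},
\[
P(x_k)-P^\star\le e^{-(1-h)\sigma S_k}\,(P(x_0)-P^\star).
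\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:piag}.
\end{proof}

Theorem~\ref{thm:piag} contains \cite[Theorem~2]{Wu22}. That result uses $L=(\frac1n\sum_iL_i^2)^{1/2}$, which is at least $\frac1n\sum_iL_i$. Its constant in case (1) is
\[
\frac{2(h^2-h+1)}{1-h}=\frac{2(1+h^3)}{1-h^2}>\frac2{1-h^2}.
\]
Its case (2) is the admissible choice $a=\frac{h(1+h)}{L(1-h)}$. In its case (3), with $\tilde h=\frac{1+h}2$ and $c=\min(1,\frac{1-h}{2h}\frac L\sigma)$, the coefficient of $-S_k$ in the exponent is
\[
\frac{3c\sigma(1-\tilde h)}{4(\tilde h^2-\tilde h+1)}=\frac{3c}{3+h^2}\cdot\frac{(1-h)\sigma}2<\frac{(1-h)\sigma}2 .
\]

\subsection{Convergence of Async-BCD under principle \eqref{eq:rule}}

Let $U_j$ embed the $j$th block into $\R^d$ by padding with zeros. The smoothness hypothesis is that of \cite{Wu22}.

\begin{assumption}\label{asm}
The loss $f$ is differentiable, and some $\hat L>0$ satisfies $\|\nabla_if(x+U_jw)-\nabla_if(x)\|\le\hat L\|w\|$ for all $i,j\in[m]$ and all $x$ and $w$.
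\end{assumption}

Stationarity is measured by $\tilde\nabla P(x)=\hat L\big(\prox_{R/\hat L}(x-\nabla f(x)/\hat L)-x\big)$, whose blocks we denote by $\tilde\nabla_jP(x)$.

\begin{theorem}\label{thm:bcd}
Under Assumption~\ref{asm}, run \eqref{eq:bcd} with step-sizes that obey \eqref{eq:rule}, where $\gamma'=h/\hat L$ and $h\in(0,1)$. Put $C=\frac{2(1+3h^2)}{1-h^2}$. For every sequence of blocks,
\begin{equation}\label{eq:pathwise}
\sum_{k=0}^\infty\gamma_k\|\tilde\nabla_{j_k}P(x_k)\|^2\le C\,(P(x_0)-P^\star).
\end{equation}
If each $j_k$ is uniform on $[m]$ given $(x_k,\gamma_k)$, then
\[
\sum_{k=0}^\infty E\big[\gamma_k\|\tilde\nabla P(x_k)\|^2\big]\le mC\,(P(x_0)-P^\star).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bcd}.
\end{proof}

This contains \cite[Theorem~3]{Wu22}, where $C$ is replaced by the larger constant $\frac4{1-h}=C+\frac{2(1+3h)}{1+h}$. The sampling hypothesis is the one used implicitly there when the conditional expectation is taken.

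\section{Conclusions}

The delay-adaptive principle is a bounded-delay condition on the clock of accumulated step-size. A classical Lyapunov function, read on this clock, proves the PIAG and Async-BCD theorems of \cite{Wu22} directly. The rates derived from those theorems for particular step-size policies \cite{Wu22,Wu22b} inherit the improved constants, which we do not claim to be optimal. Our proofs do not use the sequence theorem of \cite{Wu22}, but Appendix~\ref{app:seq} shows that the same device recovers it.

\section*{Appendices}
\appendix

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

By \eqref{eq:clock}, the indices $k-\tau_k,\dots,k$ lie in $I_k$ and their step-sizes sum to at most $\gamma'$. The Cauchy--Schwarz inequality gives $\sum_{t=k-\tau_k}^k\gamma_t\|v_t\|\le(\gamma'\cdot\gamma'\omega_k^2)^{1/2}$, which is (a).

Only indices in $I_k$ contribute to $H_{k+1}$, and $S_{k+1}=S_k+\gamma_k$. Hence
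\[
H_{k+1}+\frac{\gamma_k}2\omega_k^2=\frac1{2\gamma'}\sum_{t\in I_k}(\gamma'-S_k+S_t)\,\gamma_t\|v_t\|^2 .
\]
The right-hand side is at most $\frac{\gamma'}2\omega_k^2$ because $S_t\le S_k$, which is (b). Separating the term $t=k$ shows that it is also at most $H_k+\frac{\gamma_k}2\|v_k\|^2$. Adding this last bound to
\[
P(x_{k+1})-P(x_k)\le\frac{\gamma_k}2\big(\|u-v_k\|^2-\|u\|^2-\|v_k\|^2\big)\le\frac{\gamma_k}2\big(h^2\omega_k^2-\|u\|^2-\|v_k\|^2\big)
\]
proves (c). \qed

\section{Proof of Theorem~\ref{thm:piag}}\label{app:piag}

Let $\gamma_k>0$ and write $y_i=x_{k-\tau_k^{(i)}}$. By \eqref{eq:piag}, $\xi_{k+1}:=v_k-g_k$ belongs to $\partial R(x_{k+1})$. The mean value theorem provides $z$ on the segment $[x_k,x_{k+1}]$ with $f(x_{k+1})-f(x_k)=\langle\nabla f(z),x_{k+1}-x_k\rangle$. Put $u=\nabla f(z)+\xi_{k+1}$. Convexity of $R$ gives $P(x_{k+1})-P(x_k)\le-\gamma_k\langle u,v_k\rangle$.

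The points $y_i$, $z$ and $x_{k+1}$ lie on the path in Lemma~\ref{lem}(a), so any two of them are within $\gamma'\omega_k$ of each other. Since $\frac1n\sum_iL_i\gamma'\le h$,
\[
\|u-v_k\|=\|\nabla f(z)-g_k\|\le h\omega_k,\qquad
\|\nabla f(x_{k+1})+\xi_{k+1}\|\le\|u\|+h\omega_k .
\]
By Cauchy--Schwarz, $(\|u\|+h\omega_k)^2\le\frac{\|u\|^2}{1-h^2}+\omega_k^2$. Lemma~\ref{lem}(c) therefore yields the descent inequality
\begin{equation}\label{eq:key}
\gamma_k\max\big\{\|\nabla f(x_{k+1})+\xi_{k+1}\|^2,~\omega_k^2\big\}\le\frac2{1-h^2}\,(V_k-V_{k+1}).
\end{equation}
This inequality, like \eqref{eq:cvx} and \eqref{eq:contract} below, is trivial when $\gamma_k=0$. In particular, $V_k$ is non-increasing.

\subsection{Proof of the non-convex case}

Sum \eqref{eq:key} over $k$ and use $V_k\ge0$.

\subsection{Proof of the convex case}

We start from the usual estimate for convex components (cf.\ \cite{Aytekin16,FJ23,Wu22}). Smoothness and convexity of $f^{(i)}$, both applied at $y_i$, give
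\[
f^{(i)}(x_{k+1})-f^{(i)}(x^\star)\le\langle\nabla f^{(i)}(y_i),x_{k+1}-x^\star\rangle+\frac{L_i}2(\gamma'\omega_k)^2 .
\]
Average over $i$, then add $R(x_{k+1})-R(x^\star)\le\langle\xi_{k+1},x_{k+1}-x^\star\rangle$ and Lemma~\ref{lem}(b). This gives
$V_{k+1}\le\langle v_k,x_{k+1}-x^\star\rangle+\frac12(1+h)\gamma'\omega_k^2$.
Multiply by $\gamma_k$ and use $\gamma_kv_k=x_k-x_{k+1}$, \eqref{eq:key} and $\gamma'/(1-h)\le a$:
\begin{equation}\label{eq:cvx}
\gamma_kV_{k+1}\le\tfrac12\|x_k-x^\star\|^2-\tfrac12\|x_{k+1}-x^\star\|^2+a(V_k-V_{k+1}).
\end{equation}
As $V_k$ is non-increasing, summing over $k<K$ gives $S_KV_K\le\frac12\|x_0-x^\star\|^2+a(V_0-V_K)$. Solving for $V_K$ proves case (2).

\subsection{Proof of the proximal PL case}

If $V_0=0$, then all $V_k$ vanish. Otherwise $\sigma\le L$, by \eqref{eq:PL} and the bound $-\hat P(x_0)\le P(x_0)-P^\star$, which follows from smoothness. Thus $\gamma_k\le\gamma'\le h/\sigma$. For $\xi\in\partial R(x)$, inserting $R(y)-R(x)\ge\langle\xi,y-x\rangle$ into \eqref{eq:PL} gives the familiar bound $2\sigma(P(x)-P^\star)\le\|\nabla f(x)+\xi\|^2$ \cite{Karimi16}. Apply it at $x_{k+1}$, together with Lemma~\ref{lem}(b) and \eqref{eq:key}:
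\begin{equation}\label{eq:contract}
\gamma_kV_{k+1}\le\frac{1/\sigma+\gamma'-\gamma_k}{1-h^2}\,(V_k-V_{k+1})
\le\Big(\frac1{(1-h)\sigma}-\gamma_k\Big)(V_k-V_{k+1}).
\end{equation}
This rearranges to $V_{k+1}\le(1-(1-h)\sigma\gamma_k)V_k\le e^{-(1-h)\sigma\gamma_k}V_k$, and case (3) follows. \qed

\section{Proof of Theorem~\ref{thm:bcd}}\label{app:bcd}

Let $\gamma_k>0$ and $j=j_k$. By \eqref{eq:bcd}, $\xi:=v_k^{(j)}-\nabla_jf(\hat x_k)$ belongs to $\partial R^{(j)}(x_{k+1}^{(j)})$. Choose $z$ as in Appendix~\ref{app:piag} and put $u=U_j(\nabla_jf(z)+\xi)$. Only block $j$ moves, so again $P(x_{k+1})-P(x_k)\le-\gamma_k\langle u,v_k\rangle$.

One passes from $\hat x_k$ to $z$ by the moves $x_{t+1}-x_t$, $t\in J_k$, followed by $z-x_k$. Each move affects one block, and their total length is at most $\gamma'\omega_k$ by Lemma~\ref{lem}(a). Assumption~\ref{asm} gives $\|u-v_k\|=\|\nabla_jf(z)-\nabla_jf(\hat x_k)\|\le h\omega_k$, so Lemma~\ref{lem}(c) applies.

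The map $T(y,g)=\hat L\big(\prox_{R^{(j)}/\hat L}(y-g/\hat L)-y\big)$ is $1$-Lipschitz in $g$ and $\hat L$-Lipschitz in $y$, because $\prox$ and $\mathrm{Id}-\prox$ are non-expansive. It vanishes at $(x_{k+1}^{(j)},-\xi)$ and equals $\tilde\nabla_jP(x_k)$ at $(x_k^{(j)},\nabla_jf(x_k))$. Hence
\[
\|\tilde\nabla_jP(x_k)\|\le\|\nabla_jf(x_k)+\xi\|+\hat L\|x_{k+1}-x_k\|\le\|u\|+2\hat L\|x_{k+1}-x_k\|\le\|u\|+2h\omega_k .
\]
By Cauchy--Schwarz and Lemma~\ref{lem}(c),
\[
\gamma_k\|\tilde\nabla_jP(x_k)\|^2\le\Big(1+\frac{4h^2}{1-h^2}\Big)\gamma_k\big(\|u\|^2+(1-h^2)\omega_k^2\big)\le C\,(V_k-V_{k+1}).
\]
Summing over $k$ proves \eqref{eq:pathwise}. Under uniform sampling, the $k$th term of \eqref{eq:pathwise} has expectation $\frac1mE[\gamma_k\|\tilde\nabla P(x_k)\|^2]$, which gives the second claim. \qed

\section{The sequence result}\label{app:seq}

This appendix is included for completeness. The original proof of the following result, an exchange of sums, is already short.

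\begin{proposition}[{\cite[Theorem~1]{Wu22}}]
Let $X_k,Y_k,W_k,p_k,r_k\ge0$, $q_k\in(0,1]$ and $\tau_k\in\{0,\dots,k\}$ satisfy
\[
X_{k+1}+Y_{k+1}\le q_kY_k+p_k\sum_{\ell=k-\tau_k}^{k-1}W_\ell-r_kW_k\qquad(k\ge0).
\]
Put $Q_k=\prod_{t<k}q_t$, $\bar p_k=p_k/Q_{k+1}$ and $\bar r_k=r_k/Q_{k+1}$. Suppose that $\sum_{t=\ell+1}^k\bar p_t\le\bar r_\ell$ whenever $p_k>0$ and $k-\tau_k\le\ell<k$. Then $Y_K/Q_K+\sum_{k=1}^KX_k/Q_k\le Y_0$ for every $K$.
\end{proposition}
\begin{proof}
Let $G_k=\sum_{\ell<k}\big(\bar r_\ell-\sum_{t=\ell+1}^{k-1}\bar p_t\big)_+W_\ell$. From $G_k$ to $G_{k+1}$, the term $\bar r_kW_k$ enters, no existing weight increases, and the weights with $k-\tau_k\le\ell<k$ drop by exactly $\bar p_k$. Dividing the recursion by $Q_{k+1}$ thus gives $(X_{k+1}+Y_{k+1})/Q_{k+1}+G_{k+1}\le Y_k/Q_k+G_k$. Sum over $k<K$ and use $G_0=0\le G_K$.
\end{proof}

\end{document}
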